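# A Lifetime Law for the Online Generalized Douglas Minor Component Algorithm with Independent Inputs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The generalized Douglas minor component (GDM) algorithm extracts a minor generalized eigenvector without normalizing its weight vector. Its self-stabilizing property has been analyzed with exact autocorrelation matrices, but the online algorithm uses exponentially weighted estimates. This paper asks how long self-stabilization lasts online. We assume dimension at least two, fixed forgetting factors, and two independent i.i.d. inputs whose densities are bounded below near the origin and dominated by a Gaussian function. Bounded inputs are allowed. Under these assumptions, the weight vector diverges almost surely for every constant learning rate $\eta>0$ and every nonzero start. As $\eta\to0$, the time $T$ at which divergence sets in satisfies, in probability,

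$$\ln T=\frac{\ln^2(1/\eta)}{4\ln(1/\alpha)}+(1+o(1))\frac{\ln^{3/2}(1/\eta)}{\sqrt{8\ln(1/\alpha)}},$$

where $\alpha$ is the forgetting factor of the inverted estimate. Neither coefficient depends on the dimension, the spectrum or the input laws. The first term comes from waiting for the estimated pencil to violate the usual learning-rate condition. The second comes from the ability of the algorithm to recover from such violations.

**INDEX TERMS** Generalized minor component analysis, self-stabilizing property, forgetting factor, almost sure divergence, exit time.

## I. INTRODUCTION

Two signals with autocorrelation matrices $R_x$ and $R_y$ define a matrix pencil $(R_y,R_x)$. Its generalized minor component (GMC) is the eigenvector belonging to the smallest generalized eigenvalue. Beamforming and spectral estimation need such vectors in real time, and many online rules have been designed for generalized eigenvectors [1]–[4]. A known difficulty with minor component rules is that the weight norm may drift or blow up [5]. Douglas *et al.* [6] gave a self-stabilized rule that needs no normalization. Li *et al.* [1] extended it to pencils and obtained the GDM algorithm.

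The analysis in [1] uses the deterministic discrete-time (DDT) method [7] with the exact matrices. It leads to the condition $\eta\lambda_1\le0.2$, where $\lambda_1$ is the largest generalized eigenvalue. The online algorithm, however, inverts an estimate of $R_x$ that never stops fluctuating. The stochastic convergence theorems in [3], [4] concern other rules and use decreasing gains. Classical averaging [8] covers times of order $1/\eta$, and needs further stability or tail hypotheses for longer times. To our knowledge, the duration of self-stabilization in the online GDM algorithm has not been studied.

The closest results come from three directions. First, Euler schemes with superlinear drift can be driven to infinity by large Gaussian increments [9], [10]. That mechanism is unavailable for bounded inputs. Second, the inverse of an exponentially weighted estimate blows up when excitation is lost [11], although it obeys moment bounds for sufficiently rich random inputs [12]. Scalar sums with geometric weights are known to have log-squared small-deviation exponents [13]. Third, exit times under heavy-tailed noise are often governed by the wait for one large disturbance [14], [15]. Together, these ideas suggest the first term of our law. They do not give the second, because GDM survives the first disturbances that violate its learning-rate condition.

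Put $\ell=\ln(1/\eta)$ and $a=\ln(1/\alpha)$, and let $T_b$ be the first time at which the weight norm reaches $\eta^{-b}$. Under the assumptions of Section II, we prove that for every $b>0$, in probability as $\eta\to0$,

$$\ln T_b=\frac{\ell^2}{4a}+\sqrt{\frac{\min(b,1/4)}{2a}}\;\ell^{3/2}+o(\ell^{3/2}).\tag{1}$$

With probability tending to one, the norm recovers after $T_b$ if $b<1/4$ and grows forever if $b>1/4$. We therefore call $T_b$, for any $b>1/4$, the lifetime. We also prove almost sure divergence for each fixed $\eta$.

The mechanism is as follows. If about $\ell/a$ successive inputs approach one hyperplane, the smallest eigenvalue of the estimate falls to $\eta$. This has probability about $e^{-\ell^2/(4a)}$. A further $m$ such inputs cost a factor $e^{-m\ell/2}$ and amplify the weight by $e^{am^2/2}$. Recovery fails once the amplification exceeds $\eta^{-1/4}$.

Section II fixes the model, and Section III studies the estimated pencil. Divergence, self-stabilization and the lifetime are analyzed in Sections IV, V and VI. Conclusions are drawn in Section VII.

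## II. PRELIMINARIES

### A. NOTATION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $K(S)=\max(\|S\|,\|S^{-1}\|)$. The main symbols are listed below.

| Symbol | Meaning |
|---|---|
| $S_k,\ B_k$ | Weighted estimates formed from $x$ and $y$ |
| $\epsilon_k\le\epsilon_k'$ | The two smallest eigenvalues of $S_k$ |
| $K_k$ | $\max(K(S_k),K(B_k))$ |
| $\mathcal F_k$ | The $\sigma$-field of the inputs up to time $k$ |
| $\ell,\ a$ | $\ln(1/\eta),\ \ln(1/\alpha)$ |
| $N(g)$ | $\exp(\ell^2/(4a)+g\ell^{3/2})$ |
| $N_0,\ M$ | $\lceil e^{\ell^2/a}\rceil,\ \lceil\eta^{-2}\rceil$ |

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the dimension, the forgetting factors, the input laws and the initial values. "With high probability" (w.h.p.) means with probability tending to one as $\eta\to0$. In Sections V and VI, $\eta$ is taken small after all auxiliary exponents have been fixed.

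### B. FORMULATION OF THE ONLINE GDM ALGORITHM

Fix $n\ge2$, forgetting factors $\alpha,\beta\in(0,1)$, positive definite matrices $S_0,B_0$, and a nonzero $w_0\in\mathbb R^n$. Up to a shift of index, the algorithm in [1, Table 1] is

$$S_k=\alpha S_{k-1}+x_kx_k^T,\qquad B_k=\beta B_{k-1}+y_ky_k^T,\tag{2}$$

$$w_k=(1+\eta q_k)w_{k-1}-\eta p_k^2S_k^{-1}B_kw_{k-1},\tag{3}$$

where $p_k=w_{k-1}^TS_kw_{k-1}$ and $q_k=w_{k-1}^TB_kw_{k-1}$. Arithmetic is exact.

Throughout the paper, $(x_k)$ and $(y_k)$ are independent i.i.d. sequences. Each has a density $f$ satisfying, for some $c_0,C_0>0$,

$$c_0\mathbf 1_{\{|z|\le c_0\}}\le f(z)\le C_0e^{-c_0|z|^2}.\tag{4}$$

Examples are nondegenerate Gaussian laws, their finite mixtures, and uniform laws on centered balls or boxes. We put $R_x=E[x_kx_k^T]$ and $R_y=E[y_ky_k^T]$.

*Definition 1:* For $b>0$, $T_b=\min\{k:|w_k|\ge\eta^{-b}\}$.

## III. ANALYSIS OF THE ESTIMATED PENCIL

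The first theorem extends the scalar exponent of [13] to matrices by a standard net argument.

**Theorem 1:** Let $h\ge1$ and $0\le h'\le h$. For every $k$,

$$\begin{aligned}\Pr(\epsilon_k\le e^{-h})&\le e^{-h^2/(4a)+Ch},\\ \Pr(\epsilon_k\le e^{-h},\ \epsilon_k'\le e^{-h'})&\le e^{-(h^2+h'^2)/(4a)+Ch}.\end{aligned}\tag{5}$$

Let $s$ be a finite stopping time. For integers $0\le m\le\min(j,h/a)$,

$$\Pr(\epsilon_{s+j}\le e^{-h}\mid\mathcal F_s)\le e^{-mh/2+am^2/4+Ch}.\tag{6}$$

If $t\ge2$, and either $t\ge2K(S_s)^2$ or $j\ge C\ln(tK(S_s))$, then

$$\Pr(K(S_{s+j})>t\mid\mathcal F_s)\le Ce^{-c\ln^2t}.\tag{7}$$

The last statement also holds with $B$ in place of $S$.

*Proof:* For orthonormal $u,u'$ and $t,t'>0$,

$$\Pr\big(|u^Tx|\le t(1+|x|),\ |u'^Tx|\le t'(1+|x|)\big)\le C\min(t,1)\min(t',1).$$

To see this, discard any constraint whose parameter exceeds $1/4$. The remaining constraints imply $1+|x|\le2(1+|x_\perp|)$, where $x_\perp$ is the unconstrained part of $x$. Then integrate the upper bound in (4).

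For $m\le k$, we have $S_k\succeq G:=\sum_{i<m}\alpha^ix_{k-i}x_{k-i}^T$. The orthonormal pairs have an $e^{-h/2}$-net of size $e^{Ch}$. If the two smallest eigenvalues of $G$ are at most $e^{-h}$ and $e^{-h'}$, then some pair in the net satisfies the above constraints for every $x_{k-i}$, with $t=e^{-(h-ai)/2}$ and $t'=e^{-(h'-ai)/2}$. For $m\le h/a$, the probability of this is at most

$$\exp\Big(Ch-\tfrac12\sum_{i<m}\big[(h-ai)+(h'-ai)^+\big]\Big).$$

For the smallest eigenvalue alone, omit the terms in $h'$. This proves (6). Since $\epsilon_k\ge\alpha^k\epsilon_0$, the events in (5) are empty unless $k\ge h/a-C$. Taking $m=\min(k,\lfloor h/a\rfloor)$ proves (5).

Jensen's inequality and (4) give $Ee^{c\|G\|}\le C$, uniformly in $m$. Either hypothesis of (7) gives $\alpha^j\|S_s\|\le t/2$, so $\|S_{s+j}\|>t$ has conditional probability at most $Ce^{-ct}$. Put $h=\ln t$. Under either hypothesis, $\epsilon_{s+j}<1/t$ is possible only if $j\ge h/(2a)$. Now apply (6) with $m=\lfloor h/(2a)\rfloor$. The proof for $B$ is the same. ∎

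The proof also shows that any given moment of $\|G^{-1}\|$ is finite once $m$ is large. Moreover, a union bound gives a constant $A$ such that w.h.p.

$$\|S_k\|,\|B_k\|\le\ell^3\quad\text{and}\quad K_k\le\eta^{-A}\qquad\text{for all }k\le N_0.\tag{8}$$

## IV. DIVERGENCE ANALYSIS

We use an elementary case of polynomial anti-concentration [16]. For unit vectors $u,v$ and real $\xi$,

$$\Pr\big(|\xi+(u^Ty)(v^Ty)|\le t\big)\le C\sqrt t.\tag{9}$$

Indeed, along the unit vector in one of the directions $u\pm v$, the quadratic has leading coefficient of modulus at least $1/2$. Its sublevel set on each such line has length at most $C\sqrt t$, and integrating (4) gives (9). The same proof applies when $y$ is uniform on the ball of radius $c_0$.

Take a unit vector $u\perp w_{k-1}$. Given $\mathcal F_{k-1}$ and $x_k$, the number $u^Tw_k$ is a constant minus $\eta p_k^2(u^TS_k^{-1}y_k)(w_{k-1}^Ty_k)$. Hence

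$$\Pr\big(|w_k|\le t\eta p_k^2|w_{k-1}|/\|S_k\|\ \big|\ \mathcal F_{k-1},x_k\big)\le C\sqrt t.\tag{10}$$

In particular, almost surely no $w_k$ is zero. Large weights grow doubly exponentially, as in the Euler schemes of [10].

**Theorem 2:** Let $Z_k=\eta|w_k|^4/(1+\|S_k\|)$, and suppose that $Z_s\ge z\ge4$ at a stopping time $s$. With conditional probability at least $1-Cz^{-1/10}$,

$$|w_{s+j+1}|\ge z^{2^{j-1}}|w_{s+j}|\qquad\text{for all }j\ge0.$$

*Proof:* Put $k=s+1$ and $\chi=(x_k^Tw_s/|w_s|)^4/(1+|x_k|^2)$. Since $1+\|S_k\|\le(1+\|S_s\|)(1+|x_k|^2)$, we have $\eta p_k^2/\|S_k\|\ge\chi Z_s$. By (4), $E[\chi^{-1/5}\mid\mathcal F_s]\le C$. Thus (10) gives

$$\Pr(|w_k|\le tZ_s|w_s|\mid\mathcal F_s)\le E\big[\min(1,C\sqrt{t/\chi})\mid\mathcal F_s\big]\le Ct^{1/5}.$$

Take $t=z^{-1/2}$. Except with probability $Cz^{-1/10}$, both $|w_k|\ge z^{1/2}|w_s|$ and $1+|x_k|^2\le z$ hold, and then $Z_k\ge z^2$. Repeat with $z^2,z^4,\dots$ and add the failure probabilities. ∎

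Small weights also grow. If $K_k^5|w_{k-1}|^2\le1/2$, then $p_k^2\|S_k^{-1}B_k\|\le|w_{k-1}|^2/(2K_k)$, so

$$1+\frac{\eta|w_{k-1}|^2}{2K_k}\le\frac{|w_k|}{|w_{k-1}|}\le1+2\eta K_k|w_{k-1}|^2.\tag{11}$$

**Theorem 3:** Under the assumptions of Section II-B, $|w_k|\to\infty$ almost surely for every $\eta>0$.

*Proof:* Constants in this proof may depend on $\eta$. By Lévy's zero-one law, it suffices to bound the conditional probability of divergence from below by a positive constant that does not depend on the current state.

*Step 1: leaving the origin.* Fix a small $\rho_0$. By (7), a sufficiently late time $s$ has $K_s\le\rho_0^{-1/20}$ with probability at least $1/2$.

Suppose that $\rho=|w_s|\le\rho_0$ and $K_s\le\rho^{-1/20}$. By (7), except with probability $\rho$,

- $K_{s+j}\le\rho^{-1/5}$ for $j\le\rho^{-3}$, and
- $K_{s+j}\le(3\rho)^{-1/20}$ for $\rho^{-1}\le j\le\rho^{-3}$.

While the norm lies in $[\rho,2\rho]$, (11) multiplies it by a factor between $1+\eta\rho^{11/5}/2$ and $1+8\eta\rho^{9/5}$. It therefore enters $[2\rho,3\rho]$ after between $\rho^{-1}$ and $\rho^{-3}$ steps. At that time $K\le|w|^{-1/20}$ again, so the argument can be repeated. The failure probabilities sum to at most $2\rho_0$. Thus, with probability at least $1/4$, we reach a stopping time $s$ with $|w_s|>\rho_0$ and $K_s\le\rho_0^{-1/20}$.

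*Step 2: making $Z$ large.* For $j=1,2,\dots$, require $|x_{s+j}|\le\alpha^j$ and $|y_{s+j}|\le c_0$. Then $c\alpha^jI\preceq S_{s+j}\preceq C\alpha^jI$ and $\|B_{s+j}\|\le C$. Write $w=w_{s+j-1}$, and let $c_1$ be small.

If $\alpha^j|w|^2\le c_1$, also require $|w^Ty_{s+j}|\ge c_0|w|/2$. Then (3) gives $|w_{s+j}|\ge(1+c|w|^2)|w|$. Otherwise, (10) with a small fixed $t$ allows us to require $|w_{s+j}|\ge c\alpha^j|w|^5\ge c\alpha^{-3j/2}$.

The requirements at step $j$ have conditional probability at least $c\alpha^{nj}$. By induction they force $|w_{s+j}|\ge c(1+c)^j$. So $Z$ exceeds any prescribed constant after a fixed number of steps, with probability bounded below. Theorem 2 finishes the proof. ∎

## V. SELF-STABILIZING ANALYSIS

We first prove a form of averaging [8] that holds simultaneously on all intervals before $N_0$ where $S_k$ is not too singular.

**Theorem 4:** There are constants $0<r_-<r_+$ with the following property. Fix $\kappa,\nu>0$ with $\kappa+4\nu<1$. W.h.p., whenever $s\le t\le N_0$, $|w_s|\le\eta^{-\nu}$, and $\epsilon_k\ge\eta^\kappa$ for $s<k\le t$, we have

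- (a) $|w_t|\le C\max(1,|w_s|)$;
- (b) $|w_t|\le r_+$ if $t-s\ge\ell/\eta$;
- (c) $|w_t|\ge r_-$ if $t-s\ge(1+|w_s|^{-2})\ell/\eta$.

*Proof:* Write (3) as $w_k=w_{k-1}+\eta F_k(w_{k-1})$. The map $F_k$ has a cubic and a quintic part, with coefficients given by the entries of $B_k$ and $S_k\otimes S_k\otimes S_k^{-1}B_k$. Collect these entries in a vector $\Xi_k$. Extend the inputs to all integer times. Put $S_\infty=\sum_{i\ge0}\alpha^ix_{-i}x_{-i}^T$, and define $B_\infty$ and $\Xi_\infty$ in the same way.

Choose $\kappa'\in(\kappa,1-4\nu)$, and put $J=\lceil\eta^{-\kappa'}\rceil$ and $D=\lceil\ell^2\rceil$. Let $\tilde\Xi_k$ be computed from the last $D$ samples only, and reset it to zero if its norm exceeds $\ell^{10}\eta^{-\kappa}$. The moment bounds of Section III and dominated convergence give $\tilde\Xi_0\to\Xi_\infty$ in $L^2$.

Within each residue class modulo $D$, the $\tilde\Xi_k$ are independent. By Bernstein's inequality, the averages of $\tilde\Xi_k$ and $|\tilde\Xi_k|$ over $J$ given consecutive times are within $1/\ell$ of their means, except with probability $CD\exp(-c\eta^{\kappa-\kappa'}\ell^{-14})$. W.h.p. this holds for every such block that starts by time $N_0$.

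Assume (8) and $\epsilon_k\ge\eta^\kappa$. If $k>D$, the discarded terms change $S_k$ and $B_k$ by at most $\max(\alpha,\beta)^D\ell^3$. Hence no reset occurs and $|\Xi_k-\tilde\Xi_k|\le\eta$. Times $k\le D$ contribute $o(J)$ to the sums. On subintervals of $(s,t]$ we therefore have $\sum|\Xi_k|\le CJ$ if the length is at most $J$, and $\sum\Xi_k=J(E\Xi_\infty+o(1))$ if the length is $J$.

Consider a block that starts from $w$ with $|w|\le C\eta^{-\nu}$. Then $\Delta=\eta J(|w|^2+|w|^4)=o(1)$. By induction, the displacement within the block is at most $C\Delta|w|$. A complete block thus ends at

$$w^+=w+\eta J\bar F(w)+o(\Delta|w|),\qquad\bar F(w)=V(w)w-H(w)\bar Bw.\tag{12}$$

Here $\bar B=R_y/(1-\beta)$, $V(w)=w^T\bar Bw$ and $H(w)=E[(w^TS_\infty w)^2S_\infty^{-1}]$. We used the independence of the two inputs to factor the expectation.

The matrix $H(w)$ is continuous, homogeneous of degree four, and positive definite for $w\ne0$. Hence $V^2-CV^3\le w^T\bar B\bar F(w)\le V^2-cV^3$. So there are constants $0<V_-<V_+$ such that

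$$\begin{aligned}V(w^+)&\ge V+\eta JV^2&&\text{if }V\le V_-,\\ V(w^+)&\le V-c\eta JV^3&&\text{if }V\ge V_+.\end{aligned}\tag{13}$$

Within any block, $V$ changes by a factor $1+o(1)$. This gives (a). Above $V_+$, each block increases $V^{-2}$ by at least $c\eta J$. Below $V_-$, each block decreases $V^{-1}$ by at least $\eta J/2$. Once $V\le V_+$, it stays below $2V_+$, and once $V\ge V_-$, it stays above $V_-/2$. This gives (b) and (c). ∎

For elliptical inputs, the algorithm also points in the correct direction for a very long time.

**Theorem 5:** Suppose in addition that $R_x^{-1/2}x_k$ is rotation invariant, that the smallest generalized eigenvalue is simple with eigenvector $v_n$, and that $w_0^TR_xv_n\ne0$. There is an $\omega\ne0$ such that, for each $\delta\in(0,1)$ and some $t_0=t_0(\delta)$, w.h.p.

$$|w_k-\omega v_n|\le\delta\qquad\text{for all }\ t_0/\eta\le k\le e^{(1-\delta)\ell^2/(4a)}.$$

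*Proof:* Put $z=R_x^{1/2}w$, $\Sigma=R_x^{-1/2}S_\infty R_x^{-1/2}$ and $\Lambda=R_x^{-1/2}\bar BR_x^{-1/2}$. Rotation invariance gives constants $\gamma_1,\gamma_2>0$ with

$$E[(z^T\Sigma z)^2\Sigma^{-1}]=\gamma_1|z|^4I+(\gamma_2-\gamma_1)|z|^2zz^T.$$

In an eigenbasis of $\Lambda$, the flow $\dot w=\bar F(w)$ satisfies

$$\frac{d|z|^2}{dt}=2(z^T\Lambda z)|z|^2(1-\gamma_2|z|^2),\qquad\frac{d}{dt}\frac{z_i}{z_n}=-\gamma_1|z|^4(\Lambda_i-\Lambda_n)\frac{z_i}{z_n}.$$

It therefore carries $w_0$ to an asymptotically stable equilibrium $\omega v_n$. Choose a ball $U$ centered there and a time $t_1$ such that trajectories from $U$ stay within $\delta/2$ of the center and lie in the ball of half the radius at time $t_1$.

Take $\kappa<1$ with $\kappa^2>1-\delta$. By (5), w.h.p. $\epsilon_k\ge\eta^\kappa$ up to the end of the stated range. By (12) and Gronwall's inequality, the iterates follow the flow within $o(1)$ on flow intervals of fixed length, uniformly over bounded starting points and over starting times. They enter $U$, and the choice of $t_1$ can then be applied repeatedly. ∎

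The next theorem passes through the singular episodes that Theorem 4 excludes. During such an episode the weight grows along the nearly null direction of $S_k$, so the growth has little effect on $p_k$.

**Theorem 6:** Let $0<b<1/4$ and $0<g<\sqrt{b/(2a)}$. W.h.p., $T_b>N(g)$, and each time $k\le N(g)$ is followed within $2M$ steps by a time at which $|w|\le r_+$.

*Proof:* Choose $b'<b$ with $g<\sqrt{b'/(2a)}$. Put

$$\mu=\frac{1-4b}{12},\qquad\gamma=\frac{\mu^2}4,\qquad\eta_1=\eta\ell^{12},\qquad W=\eta^{-b},$$

$$m_0=\lceil\sqrt{2b'\ell/a}\,\rceil,\qquad m_1=\lceil\ell^{2/3}\rceil,\qquad m_2=\lceil\ell/a\rceil.$$

*Step 1: the possible episodes.* W.h.p. the following hold for all $k\le2N(g)$.

- (i) If $\epsilon_k\le\eta^{1-\gamma}$, then $\epsilon_{k+j}>\eta^\mu$ for $m_2\le j\le M$.
- (ii) If $\epsilon_k\le\eta_1$, then $\epsilon_k'>\eta^\mu$.
- (iii) If $\epsilon_k\le\eta_1$, then $\epsilon_{k+j}>\eta_1$ for $m_0\le j\le M$.
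- (iv) If $\epsilon_k\le\eta_1$, then $\epsilon_{k+j}>\eta^\mu$ for $m_1\le j\le M$.

Indeed, by (5) and (6), the four failure probabilities at a given $k$ are at most $e^{-\ell^2/(4a)+O(\ell\ln\ell)}$ multiplied respectively by

$$e^{-\mu^2\ell^2/(8a)},\qquad e^{-\mu^2\ell^2/(4a)},\qquad e^{-m_0\ell/2},\qquad e^{-\mu m_1\ell/4}.$$

Each product is $o(1/N(g))$. Assume also (8) and the conclusions of Theorem 4 for $(\kappa,\nu)=(1-\gamma,\gamma/5)$ and $(\mu,b)$. The rest of the proof is deterministic.

*Step 2: division into cycles.* A cycle starts at a time $s$ with $|w_s|\le\max(r_+,|w_0|)$ and $\epsilon_s>\eta^\mu$. The first starts at $0$. Let $\sigma$ be the next time with $\epsilon_\sigma\le\eta^{1-\gamma}$. Theorem 4 gives $|w_k|\le C$ for $s\le k<\sigma$.

A step with $\epsilon_k>\eta_1$ moves a bounded weight by $O(\ell^{-3})$. If all steps in $[\sigma,\sigma+m_2]$ are of this kind, the weight stays bounded. Then (i) and Theorem 4 keep it bounded until $\sigma+M$, where $|w|\le r_+$ and a new cycle starts.

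Otherwise, let $\tau$ be the first time in $[\sigma,\sigma+m_2]$ with $\epsilon_\tau\le\eta_1$. Then $|w_{\tau-1}|\le C$ and $\epsilon_{\tau-1}>\eta_1$.

*Step 3: geometry of the episode.* Let $u$ be a unit eigenvector of $S_\tau$ for $\epsilon_\tau$, and put $\Pi=I-uu^T$. We have $S_k\succeq\alpha S_{k-1}$ and $\alpha^{m_1+1}\ge\eta^\mu$. Together with (ii), this gives, for $\tau\le j\le k\le\tau+m_1$,

$$S_k\succeq\eta^{2\mu}\Pi,\qquad\epsilon_k\ge\eta^{1+\mu},\qquad\epsilon_j\le\eta^{-\mu}\epsilon_k.\tag{14}$$

It follows that

$$\|\Pi S_k^{-1}\|\le\eta^{-\mu}\epsilon_k^{-1/2},\qquad u^TS_ku\le\eta^{-3\mu}\epsilon_k.\tag{15}$$

For the first bound, use $\|\Pi S_k^{-1/2}\|\le\eta^{-\mu}$. For the second, let $e$ be a unit eigenvector of $S_k$ for $\epsilon_k$ with $e^Tu\ge0$. Then $|e-u|^2\le2|\Pi e|^2\le2\eta^{-2\mu}\epsilon_k$, and $u^TS_ku\le2\epsilon_k+2\ell^3|e-u|^2$.

*Step 4: growth during the episode.* We prove by induction on $k\in[\tau,\tau+m_1]$ that

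$$|w_{k-1}|\le W,\qquad|\Pi w_{k-1}|\le|w_{\tau-1}|+1+W\sqrt{\epsilon_k}.\tag{16}$$

This holds for $k=\tau$. Suppose that it holds up to $k$. By (15), $p_k\le C\ell^3+\eta^{-4\mu}W^2\epsilon_k$. Since $\eta W^4=\eta^{12\mu}$ and $\epsilon_k\le\ell^3$,

$$\Gamma_k:=\frac{\eta\ell^3p_k^2}{\epsilon_k}\le\frac{C\ell^9\eta}{\epsilon_k}+\eta^{3\mu}.\tag{17}$$

Also $\eta q_kW\le\ell^3\eta^{1-3b}\le\eta^{3\mu}$. Equations (3), (14), (15) and (17) now give

$$\begin{aligned}|\Pi(w_k-w_{k-1})|&\le\eta q_kW+\eta^{-\mu}\Gamma_kW\sqrt{\epsilon_k}\\&\le\eta^{3\mu}+C\ell^9\eta^{1/2-3\mu/2-b}+\eta^{2\mu}W\sqrt{\epsilon_k}\\&\le\eta^{2\mu}(1+W\sqrt{\epsilon_k}).\end{aligned}$$

Sum these increments and use the last inequality in (14). This proves the second part of (16) at the next index.

For the first part, use $|w_k|\le(1+\eta q_k+\Gamma_k)|w_{k-1}|$. Since $\epsilon_{\tau+j}\ge\alpha^{j+1}\eta_1$, the factor at time $\tau+j$ is at most $2\alpha^{-j-1}$. For $j\ge m_0$, (iii) improves this to $1+C\ell^{-3}$. Hence

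$$|w_k|\le C\,2^{m_0}e^{am_0(m_0+1)/2}=\eta^{-b'-o(1)}<W,$$

which closes the induction.

*Step 5: recovery.* By (iv), Theorem 4 applies from $\tau+m_1$ to $\tau+M$. The norm stays below $C\eta^{-b'-o(1)}<W$ and ends at most $r_+$. A new cycle starts at $\tau+M$.

Thus the norm stays below $W$ up to time $N(g)$. Finally, consider a time $k$ and the time $\sigma$ of its cycle. If $\sigma>k+\lceil\ell/\eta\rceil$, Theorem 4(b) gives the required return. Otherwise the cycle ends within $2M$ steps of $k$. ∎

## VI. LIFETIME ANALYSIS

We now construct inputs that attain the amplification allowed by Theorem 6. The scale parameter $\theta$ lets the same construction handle weights that are already large.

**Theorem 7:** Fix $0<b\le1/3$. At a stopping time $s$, suppose that $\rho=|w_s|\ge r_-$. Let $0<\theta\le1$ and put $\zeta=\eta\theta\rho^4=e^{-h}$. Suppose that $h$ is sufficiently large, $K(S_s)\le h$, and $\|B_s\|\le\theta h$. With conditional probability at least

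$$\theta^{Ch}\exp\Big(-\frac{h^2}{4a}-\sqrt{\frac b{2a}}\,h^{3/2}-Ch\ln h\Big),$$

the norm reaches $\rho\zeta^{-b}$ within $h^2$ steps.

*Proof:* Count time from $s$. Put $z_j=w_j/\rho$, $\tilde B_j=B_j/\theta$, $\tilde y_j=y_j/\sqrt\theta$ and $\tilde p_j=z_{j-1}^TS_jz_{j-1}$. Then

$$z_j=z_{j-1}+\zeta\rho^{-2}(z_{j-1}^T\tilde B_jz_{j-1})z_{j-1}-\zeta\tilde p_j^2S_j^{-1}\tilde B_jz_{j-1}.\tag{18}$$

Choose a unit vector $u\perp z_0$ and put $\Pi=I-uu^T$. Let $e_1,e_2,\dots$ run cyclically through an orthonormal basis of $u^\perp$. Given the past and $x_j$, the number $u^Tz_j$ is a constant plus $\zeta(z_{j-1}^T\tilde y_j)(d_j^T\tilde y_j)$, where

$$d_j=\rho^{-2}(u^Tz_{j-1})z_{j-1}-\tilde p_j^2S_j^{-1}u.$$

Let $j_0=\lceil(h+2\ln h)/a\rceil$, $m=\lceil\sqrt{2bh/a}\,\rceil$ and $j_1=j_0+m$. For $1\le j\le j_1$, require

$$|u^Tx_j|\le\frac{c_0}4\alpha^{j/2},\qquad\Big|\Pi x_j-\frac{c_0}2e_j\Big|\le\frac{c_0}{4n},$$

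$$|\tilde y_j|\le c_0,\qquad|u^Tz_j|\ge c\zeta|d_j||z_{j-1}|.$$

The first line has conditional probability at least $c\alpha^{j/2}$. By (9) for the uniform law, the second line holds on at least half of the ball $|\tilde y_j|\le c_0$ if $c$ is small. It therefore has conditional probability at least $c\theta^{n/2}$. The product is at least $\theta^{nj_1/2}e^{-aj_1^2/4-Cj_1}$, which gives the stated bound.

On this event, $\|S_j\|,\|\tilde B_j\|\le Ch$ and

$$\alpha^j/h\le\epsilon_j\le u^TS_ju\le Ch\alpha^j.\tag{19}$$

For $v\perp u$, one of any $n-1$ consecutive inputs has $|v^Tx_i|\ge c|v|$. Hence $v^TS_jv\ge c|v|^2$ for $j\ge n$. For an arbitrary vector $v$ and $j\ge n$, (19) then gives

$$c|\Pi v|^2\le2v^TS_jv+2|v|^2u^TS_ju\le Ch^2v^TS_jv.$$

Since $\alpha^{j_1}=\zeta^{1+o(1)}$ as $h\to\infty$, we obtain $\|\Pi S_j^{-1}\|\le Ch\epsilon_j^{-1/2}\le\zeta^{-1/2-o(1)}$.

Suppose, for a contradiction, that $|z_j|<\zeta^{-b}$ for all $j\le j_1$. While $\alpha^j\ge\zeta^{3/4}$, each step of (18) has length at most $Ch^4\zeta^{1/4}$. The total displacement in this stage is $o(1)$.

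Afterwards, $|z_{j-1}|^2u^TS_ju\le Ch\zeta^{1/12}$. As long as $1/2\le|\Pi z_{j-1}|\le2$, it follows that $c\le\tilde p_j\le Ch$ and

$$|\Pi(z_j-z_{j-1})|\le Ch\zeta^{1/3}+\zeta^{1/6-o(1)}.$$

There are only $O(h)$ steps, so $|\Pi z_j|=1+o(1)$ throughout.

For $j>j_0$, we have

$$|d_j|\ge\frac{\tilde p_j^2}{u^TS_ju}-C\zeta^{-2/3}\ge\frac{c\alpha^{-j}}h.$$

Because $\zeta\alpha^{-j_0}\ge h^2$, the requirement on $\tilde y_j$ gives $|z_j|\ge\alpha^{-(j-j_0)}|z_{j-1}|$. Therefore $|z_{j_1}|\ge\frac12e^{am(m+1)/2}\ge\zeta^{-b}$, a contradiction. ∎

To apply Theorem 7 often enough, we must show that the weight does not linger near norm $\eta^{-1/4}$ or near the origin. Fix $0<\delta<1/12$. Call a time $k$ *disturbed* if $\epsilon_k<\eta^{1-\delta^2}$. Put

$$N_1=e^{\ell^2/(4a)+\ell^{7/4}},\qquad N_*=\min(N_1,T_{1/4+\delta}).$$

**Theorem 8:** There is a constant $C_1$, independent of $\delta$, such that the following holds w.h.p. with $L=\lceil e^{C_1\delta^2\ell^2}\rceil$. If $L^{13}\le t<N_*$ and $(t-L^{13},t]$ contains no disturbed time, then $r_-\le|w_t|\le r_+$.

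*Proof:* Assume (8) and the conclusions of Theorem 4 for $(\kappa,\nu)=(\delta,1/4-\delta)$ and $(1-\delta^2,\delta^2/5)$. The probabilities below are computed without conditioning on these events.

*Step 1: returns from large norms.* Divide time into windows $(s,s+M]$, and suppose that $K_s\le\eta^{-A}$. Put $s'=s+\lceil\ell^2\rceil$, $\theta=\eta^{11\delta}$ and $m=\lceil12\delta\ell/\ln(1/\beta)\rceil$. Require

$$K(S_{s'})\le\delta\ell,\qquad\|B_{s'-m}\|\le\ell,\qquad|y_k|^2\le\theta\quad(s'-m<k\le s').$$

By (4), (7) and independence, this has conditional probability at least $e^{-C\delta^2\ell^2}$. It implies $\|B_{s'}\|\le\theta\delta\ell$. There are three cases.

- If $|w_{s'}|\le\eta^{-1/4+\delta}$, also require $\epsilon_k\ge\eta^\delta$ for the rest of the window. By (7), this has conditional probability $1-o(1)$. Theorem 4 then gives $|w_{s+M}|\le r_+$.
- If $\eta^{-1/4+\delta}<|w_{s'}|<\eta^{-1/4-\delta}$, also require the event of Theorem 7 with $b=1/3$. Here $7\delta\ell\le h\le15\delta\ell$, so its conditional probability is at least $e^{-C\delta^2\ell^2}$. The norm then reaches $\eta^{-1/4+\delta-7\delta/3}\ge\eta^{-1/4-\delta}$ within the window.
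- If $|w_{s'}|\ge\eta^{-1/4-\delta}$, require nothing more.

Call the window successful if these requirements hold, or if $K_s>\eta^{-A}$. Given the past, each window succeeds with probability at least $\pi=e^{-C\delta^2\ell^2}$. A given run of $\lceil\ell^3/\pi\rceil$ windows has no success with probability at most $e^{-\ell^3}$. For a suitable $C_1$, a union bound shows that w.h.p. any $L$ consecutive times before $N_*$ include one with $|w|\le r_+$.

*Step 2: distance from the origin.* Call $k$ *exposed* if $k\le L$ or if $(k-L,k]$ contains a disturbed time. This depends only on $x_1,\dots,x_k$. By (5), the expected number of disturbed times up to $N_1$ is at most $L$, provided that $C_1\ge1/a$. So the expected number of exposed times is at most $2L^2$.

Apply (10) with $t=L^{-5}$. Except with probability $CL^{-1/2}$, every exposed $k\le N_1$ satisfies

$$|w_k|\ge L^{-5}\eta K_k^{-3}|w_{k-1}|^5.$$

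Now let $k<N_*$. If $|w_{k-1}|\le\eta^{3A}$, then (11) gives $|w_k|\ge|w_{k-1}|$. If $|w_{k-1}|>\eta^{3A}$ and $k$ is exposed, the last display gives $|w_k|\ge L^{-6}$. If $k$ is not exposed, Step 1 and Theorem 4(a) give $|w_{k-1}|\le C$, and then (3) gives $|w_k|\ge|w_{k-1}|/2$. By induction, $|w_k|\ge L^{-6}$ for all $k<N_*$.

*Step 3: conclusion.* For $t$ as in the statement, choose $s\in[t-L^{13},t-L^{13}+L)$ with $L^{-6}\le|w_s|\le r_+$. Parts (b) and (c) of Theorem 4 apply on $(s,t]$. ∎

**Theorem 9:** Under the assumptions of Section II-B, for every $b>0$,

$$\frac{\ln T_b-\ell^2/(4a)}{\ell^{3/2}}\longrightarrow\sqrt{\frac{\min(b,1/4)}{2a}}\qquad\text{in probability as }\eta\to0.\tag{20}$$

If $b<1/4$, then w.h.p. the norm returns to $[0,r_+]$ within $2\lceil\eta^{-2}\rceil$ steps after $T_b$. If $b>1/4$, then w.h.p. it at least doubles at every step after $T_b$.

*Proof:* Theorem 6 and the monotonicity of $T_b$ in $b$ give the lower bound in (20).

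For the upper bound, take $\delta$ so small that $13C_1\delta^2<(1-\delta^2)^2/(4a)$. First let $b<b'\le1/4+\delta$, $g>\sqrt{b'/(2a)}$ and $N=N(g)$. Consider the multiples $t$ of $\lceil2\ell^2\rceil$ in $[L^{13},N/2]$. Call such a time a *trial* if $K_t\le\ell/2$ and $r_-\le|w_t|\le r_+$.

By (5) and (7), each of these multiples has $K_t\le\ell/2$ and no disturbed time in $(t-L^{13},t]$ with probability $1-o(1)$, uniformly in $t$. By Markov's inequality, w.h.p. at least half of them have both properties. Theorem 8 then shows that, outside an event of probability $o(1)$, $T_b>N$ implies that there are at least $cN/\ell^2$ trials.

At a trial, apply Theorem 7 with $\theta=1$, $h=\ell+O(1)$ and exponent $b'$. The norm reaches $\eta^{-b}$ before the next multiple with conditional probability at least

$$\pi'=\exp\Big(-\frac{\ell^2}{4a}-\sqrt{\frac{b'}{2a}}\,\ell^{3/2}-C\ell\ln\ell\Big).$$

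Successive trials are stopping times, and $\pi'N/\ell^2\to\infty$. Therefore

$$\Pr(T_b>N)\le o(1)+(1-\pi')^{cN/\ell^2}\to0.$$

Letting $b'\downarrow b$ proves the upper bound for $b\le1/4$.

For $b>1/4$, apply the bound just proved to $T_{1/4+\delta/2}$, with $b'=1/4+\delta$. At that time, (8) gives $Z\ge\eta^{-\delta}$. By Theorem 2, w.h.p. the norm reaches $\eta^{-b}$ within a number of further steps that does not depend on $\eta$. Letting $\delta\downarrow0$ completes (20).

If $b>1/4$, then (8) and (20) show that $Z_{T_b}\to\infty$ in probability, so Theorem 2 gives the doubling. If $b<1/4$, apply Theorem 6 with an exponent $b''\in(b,1/4)$ and with $\sqrt{b/(2a)}<g<\sqrt{b''/(2a)}$. Since $T_b\le N(g)$ w.h.p., the return follows. ∎

*Remark 1:* Let $T_{\rm v}$ be the first time at which the estimated pencil violates the condition of [1], that is, $\eta\lambda_{\max}(S_k^{-1}B_k)>0.2$. Then w.h.p.

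$$\ln T_{\rm v}=\ell^2/(4a)+O(\ell\ln\ell).$$

On (8), a violation requires $\epsilon_k\le5\eta\ell^3$, so (5) gives the lower bound. For the upper bound, fix a unit vector $u$ and divide time into stretches of $\lceil(\ell+4\ln\ell)/a\rceil$ steps. In a stretch, require $|u^Tx|\le\alpha^{j/2}$ at step $j$, and $|u^Ty|\ge c_0/2$ at the last step. These events are independent and have probability at least $e^{-\ell^2/(4a)-C\ell\ln\ell}$. On (8), each forces $\eta\,u^TBu/u^TSu\ge c\ell$.

The algorithm therefore outlives its first violation by the factor $\exp((1+o(1))\ell^{3/2}/\sqrt{8a})$, which exceeds every power of $1/\eta$.

*Remark 2:* The limit (20) is taken with the dimension, forgetting factors and input laws fixed. Its error term is not claimed to be uniform in them, so (1) is not a numerical prediction for a given moderate $\eta$. The results do not conflict with DDT convergence theorems, which concern fixed matrices.

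## VII. CONCLUSION

For independent i.i.d. inputs satisfying (4), in dimension at least two and with fixed forgetting factors, the online GDM algorithm stabilizes itself for a long but finite time. The logarithm of that time is $\ell^2/(4a)+\ell^{3/2}/\sqrt{8a}+o(\ell^{3/2})$ in probability. The exponent $1/4$ separates the excursions from which the algorithm recovers from those that end in divergence. Temporally correlated inputs and forgetting factors that vary with $\eta$ are not covered by this analysis.
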